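# The Optimal Computation-Communication Trade-Off for Distributed Quadratic Optimization over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication can be saved by local computation in distributed stochastic quadratic optimization with non-i.i.d. data. Suppose that the average Hessian has eigenvalues between $\mu$ and $\mu+\lambda_j$, and that the graph has diameter $D$. With $N$ gradient evaluations per node, the optimal number of communication steps is of order $D\sqrt{\lambda_N/\mu}\,\log(1/\varepsilon)$, whenever $\lambda_N\ge\mu$ and $N$ suffices to reach accuracy $\varepsilon$. The bounds hold on every strongly connected graph. They match up to constant factors in the budgets for polynomially decaying spectra, and up to a logarithm of the dimension for arbitrary spectra. The lower bound covers all randomized algorithms, with adaptive local updates and unrestricted messages. For ridge regression with bounded features, the Pareto frontier of $N$ computations and $R$ communications is $NR^2\asymp\kappa D^2\log^2(1/\varepsilon)$, so no algorithm is optimal in both resources.

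## I. Introduction

A method that trains a model over a network pays for gradient evaluations at the nodes and for communication steps along the links. This paper asks how much of one resource can be bought with the other when $n$ nodes solve

$$
\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[f_i(x;\xi_i)]. \tag{1}
$$

Several algorithms make this exchange a tuning parameter. NEAR-DGD [1] repeats its consensus step. The FlexGT method of Huang and Xu [2] alternates $d_2$ local gradient tracking updates with $d_1$ gossip steps. Its authors bound both complexities and propose to choose $(d_1,d_2)$ by minimizing a weighted cost, which they do numerically for ridge regression. A follow-up [3] finds Pareto-optimal parameters within this family of methods. These curves come from upper bounds for particular algorithms, so they leave open whether the trade-off belongs to the problem itself.

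Worst-case theory suggests that it does not. For $L$-smooth, $\mu$-strongly convex objectives with exact gradients, one algorithm [4] attains both the computation lower bound and the communication lower bounds of [5], [6]. For noisy i.i.d. data, Woodworth *et al.* [7] found a dichotomy between using one machine and using all of them. However, the hard instances of [5], [6] have arbitrarily many Hessian eigenvalues of order $L$. In regression with bounded features, the data Hessian has trace at most $L$. One machine then needs only $\tilde\Theta(\kappa^{1/3})$ gradients, where $\kappa=L/\mu$ [8], and further gradients can be spent on a preconditioner [9].

To prove that a trade-off is unavoidable here, one needs a lower bound on rounds that survives when the algorithm examines a constant fraction of all relevant directions. The bounds of [8], [10]–[13] count matrix-vector products and do not separate products from rounds. The sharp bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ of [12], [13] also uses a dimension at least quadratic in the number of products. The closest bound on rounds that we know is [14, Lemma A.9]. It treats $N$ queries in $q$ equal nonadaptive batches, in dimension of order $Nq$. With a decaying spectrum, this extra factor $q$ changes the exponent of the trade-off.

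Our contributions are as follows. **i)** We prove a sharp lower bound on communication in dimension $O(N)$, allowing adaptive local updates. **ii)** We match it with a preconditioned method, which gives the minimax error as a function of both budgets. To our knowledge, this is the first tight polynomial computation-communication frontier for smooth strongly convex problems with exact gradients. **iii)** We deduce the optimal ratio of communication to computation for the weighted cost of [2]. We also show that conjugate gradients are optimal in every dimension, both in products and in rounds.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_H^2=x^THx$. The orthogonal projection onto $\mathcal S$ is $\Pi_{\mathcal S}$. The minimizer and minimum of $f$ are $x^\star$ and $f^\star$, and $^*$ denotes the conjugate transpose. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

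## II. Problem Formulation and Algorithm Design

Fix $\mu,\Delta>0$ and a *profile* $\lambda_1\ge\dots\ge\lambda_p\ge0$. Put $\lambda_j=0$ for $j>p$.

**Assumption 1 (Convexity and spectrum).** Each $f_i(x)=\frac12x^T(A_i+\mu I)x-b_i^Tx$, with $A_i\succeq0$. The $j$-th largest eigenvalue of $A=\frac1n\sum_iA_i$ is at most $\lambda_j$, and $f(0)-f^\star\le\Delta$.

We write $H=A+\mu I$ and $b=\frac1n\sum_ib_i$. No similarity between the $f_i$ is assumed.

**Assumption 2 (Bounded variance).** A query by node $i$ at any $x$ uses a fresh independent sample. Its answer has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

**Assumption 3 (Graph connectivity).** The directed graph is strongly connected, has $n\ge2$ nodes and has diameter $D$. Each node has at most $g$ incident links.

An *$(N,R)$-algorithm* uses $R$ synchronous communication steps. Before, between and after them, each node makes adaptive queries, at most $N$ in total. The graph and the parameters above are known. Messages, local processing and shared randomness are unrestricted. Each node outputs a point $\hat x_i$.

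We also consider the subclass of *vector algorithms*, which have the bandwidth of gossip methods. They send one vector of $\mathbb R^p$ per link and step, use private randomness, and prefer no coordinate system. Precisely, with exact gradients, each vector that a node sends or outputs is drawn from a law determined by its $f_i$ and the vectors it has sent and received. This rule must commute with orthogonal changes of coordinates. FlexGT started at $0$ is an example, if each exchange of its two variables counts as two steps.

For the upper bound, fix a root with an out-tree and an in-tree of depth at most $D$. In the subroutine $\mathrm{Prod}(v)$, the root broadcasts $v$, all nodes query at $hv$, and the answers are summed along the in-tree. The root obtains

$$
\mathrm{Prod}(v)=\frac1h\Big(\frac1n\sum_i\nabla f_i(hv;\xi_i)+\hat b\Big)-\mu v,
$$

an estimate of $Av$. Matrices are processed column by column, in parallel.

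> **Algorithm 1.** *Parameters:* integers $k,t,T$ and numbers $\tau,\nu,h>0$.
>
> 1. Each node queries $\lfloor N/2\rfloor$ times at $0$. Let $\hat b$ be minus the average of all answers, projected onto the ball of radius $\sqrt{2(\mu+\lambda_1)\Delta}$.
> 2. Draw a standard Gaussian $Z_0\in\mathbb R^{p\times2k}$ and compute $Z_l=\mathrm{Prod}(Z_{l-1})$ for $l=1,\dots,t$. Set
> $$P=\mu I+Z_t\big([Z_{t-1}^TZ_t]_++\nu I\big)^{-1}Z_t^T,$$
> where $[\cdot]_+$ is the projection onto the positive semidefinite cone.
> 3. With $\mathrm{Ch}_T$ the Chebyshev polynomial of degree $T$, define $\pi$ by
> $$1-s\pi(s)=\frac{\mathrm{Ch}_T(1+2\mu(1-s)/\tau)}{\mathrm{Ch}_T(1+2\mu/\tau)}.$$
> Compute $x=\pi(P^{-1}H)P^{-1}\hat b$ with $T-1$ calls, using $\mu v+\mathrm{Prod}(v)$ for $Hv$.
> 4. Broadcast $\hat x=\eta x$, where $\hat x=0$ if $x=0$, and otherwise
> $$\eta=\min\Big\{1,\frac{\max\{0,\hat b^Tx\}}{\mu\|x\|^2+\max\{0,x^T\mathrm{Prod}(x)\}}\Big\}.$$

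**Remark 1.** Step 2 is Nyström preconditioning with power iteration [9], [15], and we claim no novelty for it. Its role here is that it uses many gradients but few network traversals. If $\sigma=0$, Prod is exact for every $h$. Otherwise we take $h$ large, which uses the uniformity of Assumption 2 in $x$.

## III. Main Results

Define the minimax error

$$
\mathcal E(N,R)=\inf_{(N,R)\text{-algorithms}}\ \sup_{\text{instances}}\ \max_i\ \mathbb E[f(\hat x_i)-f^\star].
$$

Define $\mathcal E_{\rm vec}$ in the same way over vector algorithms. Put

$$
q=\min\{N,R/D\},\qquad \psi(\lambda)=\operatorname{arsinh}\sqrt{\mu/\lambda},\qquad \psi_j=\psi(\lambda_{\lceil j\rceil}),
$$

with $\psi(0)=\infty$. Note that $\psi(\lambda)\asymp\sqrt{\mu/\lambda}$ for $\lambda\ge\mu$. Finally, let $t\ge1$ be any integer such that

$$
\sum_{j>k}\lambda_j^t\le k(2\lambda_k)^t\quad\text{for all }k\ge1. \tag{2}
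$$

The choice $t=\lceil\log_2(2p)\rceil$ always works. If $\lambda_j=Lj^{-\alpha}$, then $t=\lceil2/\alpha\rceil$ works in every dimension.

**Theorem 1.** Suppose Assumptions 1–3 hold. If $q\ge1$, then

$$
\mathcal E(N,R)\ge c\,\Delta e^{-Cq\psi_{CN}}+c\min\Big\{\Delta,\frac{\sigma^2}{n\mu N}\Big\}. \tag{3}
$$

If $q\ge64t$, then

$$
\mathcal E(N,R)\le C\Delta e^{-cq\psi_{cN/t}}+\frac{C\sigma^2}{n\mu N}. \tag{4}
$$

Both bounds hold for $\mathcal E_{\rm vec}$ if the $N$ in the subscript of $\psi$ is replaced by $\min\{N,gR\}$ in (3) and by $\min\{N,R\}$ in (4).

In both models, the first term of (3) also bounds the error of each given node from below with probability at least $4/5$. This holds under a distribution of noiseless instances with fixed $b$ and $f(0)-f^\star=\Delta$.

*Proof.* See Section IV-B.

**Corollary 1.** Let $\lambda_j=Lj^{-\alpha}$ for $j\le p$, where $\alpha>0$. Put $\kappa=L/\mu$ and $\ell=\log(\Delta/\varepsilon)$, and assume $\ell\ge C$ and $\kappa\ge(D\ell)^\alpha$. Vector algorithms can reach accuracy $\varepsilon$ in every dimension if and only if

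$$
N\gtrsim(\kappa\ell^2)^{\frac1{2+\alpha}}+\frac{\sigma^2}{n\mu\varepsilon},\qquad
N^\alpha R^2\gtrsim\kappa D^2\ell^2,\qquad
R\gtrsim(\kappa D^2\ell^2)^{\frac1{2+\alpha}}. \tag{5}
$$

The constants in the two directions depend only on $\alpha$ and $g$. For unrestricted algorithms and $R\ge D\ell$, the same holds without the last condition, with constants depending only on $\alpha$.

**Corollary 2.** Let $\kappa\ge2$ and $\varepsilon\le c$. Suppose a randomized algorithm makes at most $cp$ products with $H\in\mathbb R^{p\times p}$, in $R\ge1$ adaptive batches. Suppose that, for every $I\preceq H\preceq\kappa I$ and every $b$, it achieves

$$
\|\hat x-H^{-1}b\|_H^2\le\varepsilon\|H^{-1}b\|_H^2
$$

with probability at least $1/4$. Then $R\ge c\sqrt\kappa\log(1/\varepsilon)$. In particular, the $O(\min\{p,\sqrt\kappa\log(1/\varepsilon)\})$ products used by conjugate gradients are optimal in every dimension.

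*Proofs.* See Section IV-B.

**Remark 2.** Theorem 1 says that $N$ gradients per node remove about $N$ eigenvalues from the condition number, and that no use of local updates does better. A flat spectrum in high dimension therefore has no trade-off, in agreement with [4]. A decaying spectrum has a frontier with the shape of the spectrum. On graphs of bounded degree with one vector per link, computing more often than communicating is useful only for averaging noise, up to the factors in the theorem.

**Remark 3.** The frontier extends to some non-quadratic objectives. Let $\sigma=0$, count a local Hessian-vector product as a query, and suppose that $\nabla^2f(0)=A+\mu I$ with $A\succeq0$ obeying the profile. Suppose also that $\Gamma^{-1}\nabla^2f(0)\preceq\nabla^2f(x)\preceq\Gamma\nabla^2f(0)$ for all $x$. Lemma 3 below, with $u=3$, gives a norm in which $f$ has condition number $O(\Gamma^2(1+\lambda_k/\mu))$. Nesterov's method in that norm can replace Steps 3–4. For bounded $\Gamma$, Corollary 1 thus holds for this class, with success probability $0.9$ in place of expectation.

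## IV. Convergence Analysis

### A. Key Lemmas

We first construct the hard instance. Let $J\ge1$ be an integer and $m=C_0J$, where $C_0\ge100$ is a large absolute integer. Write $\mathbb C^{2m}=\mathcal H_1\oplus\mathcal H_2$ with $\dim\mathcal H_l=m$, and write $x=(x_1,x_2)$ accordingly. Fix orthonormal vectors $e_0,\dots,e_J$ lying alternately in $\mathcal H_1$ and $\mathcal H_2$.

Let $U$ be a uniformly random unitary that exchanges $\mathcal H_1$ and $\mathcal H_2$ and satisfies $Ue_{j-1}=e_j$ for $1\le j\le J$. For $\lambda>0$, put $z=\exp(-2\psi(\lambda))$. Let $\mathbf e$ be the unit vector along $\sum_{j=1}^Jz^{J-j}e_j$.

Choose nodes $i_1,i_2$ such that the distance from $i_1$ to $i_2$ is $D$. Identify $\mathbb C^{2m}$ with the first $4m$ coordinates of $\mathbb R^p$, and set

$$
f_i(x)=\frac\mu2\|x\|^2-\operatorname{Re}(b^*x)+\frac{n\lambda}8\sum_{l=1}^2\mathbb 1\{i=i_l\}\,\|x_{3-l}-Ux_l\|^2, \tag{6}
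$$

where $b=\frac{\lambda\varrho}{4z}(\mathbf e-zU^*\mathbf e)$ and $\varrho^2=8z\Delta/\lambda$. The vector $b$ is deterministic, because $U^*e_j=e_{j-1}$.

We have $\lambda(1-z)^2/(4z)=\mu$ and $\|(I-zU)x\|^2=(1-z)^2\|x\|^2+z\|x-Ux\|^2$. Hence

$$
f(\varrho x)-f^\star=\Delta\,\|(I-zU)x-\mathbf e\|^2\qquad(x\in\mathbb C^{2m}). \tag{7}
$$

Any further coordinates only increase the error. Moreover, $A=\frac\lambda4(I-U)^*(I-U)$ has norm at most $\lambda$ and real rank at most $4m$. Assumption 1 therefore holds if $\lambda\le\lambda_{4m}$.

A *probe of type $l$* asks either for $Uv$ with $v\in\mathcal H_l$ (forward), or for $U^*w$ with $w\in\mathcal H_{3-l}$ (backward). A gradient of $f_{i_l}$ costs two probes of type $l$. A *run* is a maximal block of consecutive probes of the same type.

**Lemma 1 (Bounding progress).** Suppose $z^{2J}\le1/2$. Consider an adaptive strategy that makes at most $J$ probes in at most $S$ runs. Suppose it ends with forward probes of both components of its output $x$. With probability at least $4/5$,

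$$
\|(I-zU)x-\mathbf e\|^2\ge\tfrac14z^{3S}.
$$

**Lemma 2 (Bounding useful computation).** On the instances (6), any vector algorithm with $R$ communication steps has the same output law as some unrestricted $(gR+2,R)$-algorithm. This holds however many queries the vector algorithm makes.

**Lemma 3 (Bounding the preconditioned spectrum).** Suppose Assumption 1 holds and Prod is exact. Let $k\ge4$, $\lambda_k>0$, $u\ge1$ and $t'=2t-1$. Set

$$
\tau=2500u^{4/t'}\lambda_k,\qquad \nu=\frac{(\tau/2)^{t'}}{8u^2}.
$$

With probability at least $1-2u^{-k}$, we have $P\preceq H\preceq(1+\tau/\mu)P$. If $\lambda_k=0$, the same holds with any positive number in its place.

*Proofs.* See Appendix B.

### B. Proofs of Main Results

**1) Proof of the lower bound (3).** Put $J=4N+2$. We may assume $\lambda_{4m}>0$, since otherwise the first term of (3) vanishes. Choose $\lambda$ so that

$$
\psi(\lambda)=\max\{\psi_{4m},1/J\}.
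$$

Then $\lambda\le\lambda_{4m}$ and $z^{2J}\le e^{-4}$. Use (6) with exact gradients and fix the random seed of the algorithm. Only $i_1$ and $i_2$ receive oracle answers that depend on $U$.

The communication steps divide the computation into $R+1$ slots. Group them into windows of at most $D$ consecutive slots. An answer received by $i_1$ cannot influence a query of $i_2$ in the same window. We can therefore simulate each window by answering all queries of $i_2$ first, and then all queries of $i_1$.

At the end, probe both components of the chosen node's output, divided by $\varrho$. The simulation makes at most $J$ probes, and its number of runs is at most

$$
S=2\min\{N,\lceil(R+1)/D\rceil\}+2\le\min\{6q,J\}.
$$

By (7) and Lemma 1, with probability at least $4/5$ the error is at least

$$
\tfrac14\Delta e^{-6S\psi(\lambda)}\ge\tfrac14e^{-6}\Delta e^{-36q\psi_{4m}}.
$$

Since $4m\le24C_0N$, this gives the first term of (3). For vector algorithms, Lemma 2 lets us replace $N$ by $\min\{N,gR+2\}$, which leaves $q$ unchanged.

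For the second term, suppose $\sigma>0$. Take $f_i(x)=\frac\mu2\|x\|^2\pm b_0x^{(1)}$, with a common sign and $\mathcal N(0,\sigma^2)$ noise in the first coordinate. Choose $b_0^2=\min\{2\mu\Delta,\sigma^2/(4nN)\}$. The two laws of the full transcript have Kullback-Leibler divergence at most $2nNb_0^2/\sigma^2\le1/2$, hence total variation distance at most $1/2$. At every point, the two optimality gaps sum to at least $b_0^2/\mu$. One of the two expected errors is therefore at least $b_0^2/(4\mu)$. Averaging the two lower bounds gives (3). ∎

**2) Proof of the upper bound (4).** Let $N'=N$ for unrestricted algorithms and $N'=\min\{N,R\}$ for vector algorithms. Choose

$$
k=\lfloor N'/(16t)\rfloor\ge4,\qquad T=\lfloor q/8\rfloor,\qquad u=e^{t'\psi_k/4},
$$

and take $\tau,\nu$ from Lemma 3. If $\lambda_k=0$, replace it by a positive number and let that number tend to zero at the end.

*Budgets.* Each node makes at most $N/2+2kt+T\le N$ queries. With unrestricted messages, the algorithm uses at most $2D(t+T+1)$ steps. Sending the columns through the trees in a pipeline, one per link and step, adds at most $4kt$ steps. In the respective models, the total is at most $R/16+R/4+R/4\le R$. All operations commute in law with orthogonal maps, so the pipelined version is a vector algorithm.

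*Exact products.* Here $\tau=2500e^{\psi_k}\lambda_k$, so

$$
\sinh\psi(\tau)=\tfrac1{50}e^{-\psi_k/2}\sinh\psi_k\ge\tfrac1{50}\sinh(\psi_k/2)\ge\sinh(\psi_k/100).
$$

Put $\tilde x=H^{-1}\hat b$. The matrix $P^{-1}H$ is self-adjoint in the $H$ inner product, and $1+2\mu/\tau=\cosh2\psi(\tau)$. On the event of Lemma 3, Step 3 thus gives

$$
\|x-\tilde x\|_H\le2e^{-2T\psi(\tau)}\|\tilde x\|_H.
$$

Step 4 minimizes $\|\eta x-\tilde x\|_H$ over $\eta\in[0,1]$. Its output is therefore at least as close to $\tilde x$ as both $x$ and $0$. Since $Z_0$ is independent of $\hat b$, $T\ge q/16$ and $kt'\ge q/32$,

$$
\mathbb E\|\hat x-\tilde x\|_H^2\le\big(4e^{-4T\psi(\tau)}+2u^{-k}\big)\mathbb E\|\tilde x\|_H^2\le6e^{-q\psi_k/400}\,\mathbb E\|\tilde x\|_H^2 .
$$

The ball in Step 1 contains $b$, so $\mathbb E\|\tilde x-x^\star\|_H^2\le3\sigma^2/(n\mu N)$. Also, $\|x^\star\|_H^2\le2\Delta$ and

$$
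f(\hat x)-f^\star\le\|\hat x-\tilde x\|_H^2+\|\tilde x-x^\star\|_H^2.
$$

As $k\ge N'/(32t)$, this proves (4) for exact products.

*Noisy products.* Each call of Prod has mean squared error at most $C\sigma^2/h^2$. The output is a continuous function of $A$, $\hat b$, $Z_0$ and these finitely many errors. Continuity at $x=0$ follows from $0\le\eta\le1$. The output also has norm at most $\|\hat b\|/\mu$.

The triple $(A,b,\hat b)$ ranges over a compact set, and the law of $Z_0$ is fixed. By uniform continuity on compact sets and boundedness of the output, the expected error converges to its exact-product value as $h\to\infty$, uniformly over instances. Taking the infimum over $h$ proves (4). ∎

**3) Proof of Corollary 1.** If $q<1$, some output is independent of some $b_i$, and the worst-case error is at least $\Delta$. Otherwise, take $p$ large. Since $\psi(\lambda)\le\sqrt{\mu/\lambda}$, (3) forces

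$$
N\gtrsim\frac{\sigma^2}{n\mu\varepsilon},\qquad q^2(N')^\alpha\gtrsim\kappa\ell^2,
$$

with $N'$ as above. These are the stated conditions.

Conversely, the conditions and hypotheses imply $q\gtrsim\ell$. We also have $\psi_j\ge\frac12\min\{1,\sqrt{j^\alpha/\kappa}\}$. After multiplying both budgets by a large constant, we obtain $q\ge64t$ and $q\psi_{cN'/t}\ge C\ell$. Then (4) gives error below $\varepsilon$. ∎

**4) Proof of Corollary 2.** Two adjacent nodes with shared randomness can simulate each batch with one communication step. Apply the probability statement of Theorem 1 with $\mu=1$, $\lambda_j=\kappa-1$ for $j\le p$, and $N=\lfloor cp\rfloor$. Then $\psi_{CN}\le\sqrt{2/\kappa}$, so $\varepsilon\ge c'e^{-CR/\sqrt\kappa}$ for an absolute $c'>0$. This proves the claim for small enough $c$. ∎

**Remark 4.** Assigning alternate links of a chain to distant nodes comes from [5], [6]. Tracking the unrevealed part of a random matrix comes from [10], and [12] does so for Haar matrices. In dimension $O(N)$, a new answer overlaps substantially with directions already explored, so progress cannot be counted one coordinate at a time. The new ingredient is a Lyapunov function built from the resolvent of the revealed part of $U$, together with a martingale bound on the trace of that resolvent. The trace identity in Lemma 4 is a discrete analogue of the relation between time delay and density of states in scattering theory.

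## V. An Illustrative Example

Consider ridge regression, the test problem of [2], with bounded features, so that $\operatorname{tr}A\le L$. Then the profile $\lambda_j=L/j$ applies. The hard instance has trace at most $4m\lambda_{4m}=L$, so Corollary 1 with $\alpha=1$ is also sharp for this class.

**Communication and computation trade-off.** Take a ring, for which $D\asymp n$, and let $\sigma=0$. The local functions in (6) are $(\mu+n\lambda/2)$-smooth, hence $(\mu+L)$-smooth once $m\ge n$. For $\kappa\ge Cn^3$, the lower bounds therefore remain valid under the local smoothness assumption of [2], [4]. The table evaluates the proved bounds for vector algorithms, omitting logarithms.

| Method | Computation | Communication |
|---|---|---|
| FlexGT [2], $d_1\asymp n^2$, $d_2=1$ | $\kappa$ | $n^2\kappa$ |
| Worst-case optimal method [4] | $\kappa^{1/2}$ | $n\kappa^{1/2}$ |
| Frontier, least computation | $\kappa^{1/3}$ | $n\kappa^{1/3}$ |
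| Frontier, least communication | $n^{2/3}\kappa^{1/3}$ | $n^{2/3}\kappa^{1/3}$ |

Every computation-optimal method loses a factor $n^{1/3}$ in communication. Every communication-optimal method loses a factor $n^{2/3}$ in computation.

**The optimal protocol.** On any graph of bounded degree, the noiseless frontier is parametrized by $r=R/N\in[1,D]$, which plays the role of $d_1/d_2$:

$$
N\asymp(\kappa D^2\ell^2/r^2)^{1/3},\qquad R\asymp(\kappa D^2\ell^2r)^{1/3}.
$$

The weighted cost $\omega_1R+\omega_2N$ is minimized, up to a constant, at the point $r$ of $[1,D]$ nearest to $\omega_2/\omega_1$. If $1\le\omega_2/\omega_1\le D$, its minimum is of order $(\omega_1^2\omega_2\kappa D^2\ell^2)^{1/3}$.

## VI. Conclusions

For distributed quadratic optimization, the computation-communication trade-off is intrinsic, and the Hessian spectrum determines its shape. The lower bound applies to every class of objectives containing these quadratics. The matching upper bound needs a constant or stable Hessian, a known graph and exact arithmetic. We have not determined the frontier for general convex losses with decaying spectra, or the sharp dependence on $n$ when each local Hessian must obey the profile separately.

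## Appendix

### A. Supporting Lemmas

Consider a deterministic probing strategy. Let $\mathcal K=\mathcal K_1\oplus\mathcal K_2$ be the subspace on which $U$ has been revealed. Initially it is spanned by $e_0,\dots,e_{J-1}$, and always $\dim\mathcal K\le2J$. Put

$$
\mathcal O_l=\mathcal H_l\cap\mathcal K_l^\perp,\qquad \mathcal I_l=\mathcal H_{3-l}\cap(U\mathcal K_l)^\perp,\qquad \mathcal I=\mathcal I_1\oplus\mathcal I_2 .
$$

Discard probes whose answers are already known. After orthogonalization, a probe of type $l$ reveals unit vectors $v\in\mathcal O_l$ and $w=Uv\in\mathcal I_l$.

Given the past, the restrictions $U:\mathcal O_l\to\mathcal I_l$ are independent Haar isometries. This follows by induction, because revealing the image or preimage of one vector leaves a Haar isometry between the orthogonal complements. In a forward probe, $v$ is therefore fixed and $w$ is uniform. In a backward probe, $w$ is fixed and $v$ is uniform. Both spaces have dimension $d\ge m-2J\ge m/2$.

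Define

$$
K=U\Pi_{\mathcal K},\quad G=(I-zK)^{-1},\quad \Pi=I-\Pi_{\mathcal K},\quad y=\Pi G\mathbf e,\quad \Phi=\operatorname{Re}\operatorname{tr}(G-I).
$$

Let $\theta=z^2(1+z^2)/2$, so that

$$
\theta\ge z^3,\qquad z^2\le2\theta,\qquad 1-\theta\le\tfrac32(1-z^2).
$$

During a run of type $l$, our Lyapunov function is $\|y\|_{(l)}^2$, for the inner product

$$
\langle x,x'\rangle_{(l)}=\theta\,x_l^*x'_l+x_{3-l}^*x'_{3-l}.
$$

**Lemma 4 (Bounding the resolvent).**

(a) $\|\Pi Gw\|\le\|w\|$ for $w\in\mathcal I$.

(b) $\|\Pi G\|^2\le1/(1-z^2)$.

(c) If $\Phi\le9J$ and $w$ is a uniform unit vector of $\mathcal I_l$, then $z^2\,\mathbb E\|\Pi Gw\|_{(l)}^2\ge\theta$.

*Proof.* For $w\in\mathcal I$, the two terms in $Gw=w+zKGw$ are orthogonal. Hence

$$
\|Gw\|^2=\|w\|^2+z^2\|\Pi_{\mathcal K}Gw\|^2,\qquad
\|\Pi Gw\|^2=\|w\|^2-(1-z^2)\|\Pi_{\mathcal K}Gw\|^2. \tag{8}
$$

This gives (a).

For any $r$, the numbers $\|\Pi K^jr\|^2=\|K^jr\|^2-\|K^{j+1}r\|^2$ sum to at most $\|r\|^2$. Applying Cauchy-Schwarz to $\Pi Gr=\sum_{j\ge0}z^j\Pi K^jr$ gives (b).

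For (c), put $\Sigma=\|\Pi_{\mathcal K}G\Pi_{\mathcal I}\|_F^2$. This operator has rank at most $2J$, so the second identity in (8) gives $(1-z^2)\Sigma\le2J$. Since $\Pi_{\mathcal I}=I-KK^*$ and $zGK=G-I$,

$$
G\Pi_{\mathcal I}G^*\preceq G(I-z^2KK^*)G^*=G+G^*-I.
$$

Taking traces and using the first identity in (8), we get

$$
2m-\dim\mathcal K+z^2\Sigma\le2m+2\Phi.
$$

Adding the two bounds gives $\Sigma\le4J+2\Phi\le22J$. Thus $s=\Pi Gw$ satisfies $\mathbb E\|s\|^2\ge1-22(1-z^2)J/d$.

If $w\in\mathcal I_l\cap\mathcal K^\perp$, then $s=w\in\mathcal H_{3-l}$. The contraction $w\mapsto s_l$ on $\mathcal I_l$ therefore has rank at most $2J$, and $\mathbb E\|s_l\|^2\le2J/d$. As $d\ge50J$,

$$
\mathbb E\|s\|_{(l)}^2=\mathbb E\|s\|^2-(1-\theta)\mathbb E\|s_l\|^2\ge1-\frac{25J}{d}(1-z^2)\ge\frac{1+z^2}2.\qquad∎
$$

**Lemma 5 (Bounding the trace).** With probability at least $0.9$, $\Phi\le9J$ throughout the execution.

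*Proof.* A probe changes $K$ to $K+wv^*$. The new resolvent is

$$
G^+=G+\frac{zGwv^*G}{1-\beta},\qquad \beta=zv^*\Pi Gw, \tag{9}
$$

and $|\beta|\le z<1$ by Lemma 4(a). The trace increases by $zv^*G^2w/(1-\beta)$.

The law of the random vector in the probe is invariant under multiplication by a complex phase. This operation multiplies the numerator and $\beta$ by a common phase. Expanding the geometric series and averaging over that phase gives zero. Hence $\Phi$ is a martingale. It starts at $0$, because the initial $K$ is nilpotent.

The matrix $K$ has at most $2J$ nonzero eigenvalues $\zeta$. Each satisfies $|\zeta|\le1$, and so $\operatorname{Re}(1-z\zeta)^{-1}\ge1/2$. Therefore $\Phi+J\ge0$. The maximal inequality for nonnegative martingales gives $\Pr(\max(\Phi+J)>10J)\le0.1$. ∎

**Lemma 6 (Gaussian matrices; from [15, Propositions 10.1, 10.3 and 10.4]).** Let $k\ge4$ and $u\ge1$. Let $\Omega_1$ and $\Omega_2$ be standard Gaussian matrices with $2k$ columns, where $\Omega_1$ has $k$ rows, and let $M_2$ be fixed. Each of the following fails with probability at most $u^{-k}$:

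$$
\|\Omega_1^\dagger\|\le\frac{4u}{\sqrt k},\qquad \|M_2\Omega_2\|\le\|M_2\|_F+(1+u)\sqrt{2k}\,\|M_2\|.
$$

### B. Missing Proofs in the Main Text

**1) Proof of Lemma 1.** We may fix the random seed of the strategy. Consider a probe of type $l$ made while $\Phi\le9J$ and $y\ne0$. Put $s=\Pi Gw$ and $a=v^*y$. By (9),

$$
y^+=(I-vv^*)\Big(y+\frac{za}{1-\beta}s\Big),\qquad v^*\Big(y+\frac{za}{1-\beta}s\Big)=\frac a{1-\beta}.
$$

This update is linear in $y$, so we may normalize $\|y\|_{(l)}=1$. Then $\theta\|y_l\|^2\le1$ and $z^2\|y_l\|^2\le2$. Put $\gamma=za\langle y,s\rangle_{(l)}$. Since $v\in\mathcal H_l$,

$$
\frac{\|y^+\|_{(l)}^2}{\|y\|_{(l)}^2}=1+2\operatorname{Re}\frac\gamma{1-\beta}+\frac{|a|^2\big(z^2\|s\|_{(l)}^2-\theta\big)}{|1-\beta|^2}. \tag{10}
$$

*One probe.* Expectations in this paragraph are conditional on the past. In either direction of probing, $\beta$ and $\gamma$ are linear or conjugate-linear functionals of the uniform vector. By Lemma 4(a), their norms are at most $1$ and $\sqrt2$. Thus

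$$
\mathbb E\gamma=0,\qquad \mathbb E|\beta|^2\le1/d,\qquad \mathbb E|\gamma|^2\le2/d.
$$

We bound the last numerator of (10) from below by a variable $\delta$.

- For a forward probe, $a$ is fixed. Lemma 4(c) allows the choice $\delta=z^2|a|^2(\|s\|_{(l)}^2-\mathbb E\|s\|_{(l)}^2)$. Here $\|s\|_{(l)}^2=w^*Ww$ for some $0\preceq W\preceq I$. The identity $\mathbb E(w^*Ww)^2=\frac{(\operatorname{tr}W)^2+\operatorname{tr}W^2}{d(d+1)}$ bounds its variance by $1/d$. Hence $\mathbb E\delta=0$ and $\mathbb E\delta^2\le4/d$.
- For a backward probe, take $\delta=-\theta|a|^2\in[-1,0]$. Then $\mathbb E\delta\ge-1/d$ and $\mathbb E\delta^2\le1/d$.

Set $X=2\operatorname{Re}\gamma+\delta$ and $Q=|\beta|^2+|\gamma|^2+\delta^2$. In both cases,

$$
\mathbb EX\ge-2/m,\qquad \mathbb EQ\le14/m,\qquad X^2\le5Q. \tag{11}
$$

Apply Taylor's theorem at $\beta=\gamma=\delta=0$ to $\log\big(1+2\operatorname{Re}\frac{\gamma}{1-\beta}+\frac{\delta}{|1-\beta|^2}\big)$. It gives absolute constants $c_1,C_1>0$ such that

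$$
Q\le c_1\quad\Longrightarrow\quad \|y^+\|_{(l)}^2\ge e^{X-C_1Q}\|y\|_{(l)}^2. \tag{12}
$$

*All probes.* Set $X=Q=0$ from the first time that $\Phi>9J$, $y=0$, or the strategy stops. By (11), $\mathbb E\sum Q\le14/C_0$. Also, $\sum X$ is at least $-2/C_0$ plus a centered martingale of variance at most $70/C_0$. For large enough $C_0$, Markov's and Chebyshev's inequalities give, with probability at least $0.9$,

$$
\sum Q\le c_1,\qquad \sum(X-C_1Q)\ge-\log2.
$$

Intersect this event with that of Lemma 5. The intersection has probability at least $4/5$. On it, (12) applies to every probe, and $y$ never vanishes.

Since $\theta\|y\|^2\le\|y\|_{(l)}^2\le\|y\|^2$, changing norms costs at most a factor $\theta$ per run. Therefore

$$
\|y_{\rm end}\|^2\ge\tfrac12\theta^S\|y_{\rm start}\|^2.
$$

Initially $\Pi Ge_j=z^{J-j}e_J$, so

$$
\|y_{\rm start}\|^2=\frac{1-z^{2J}}{1-z^2}\ge\frac1{2(1-z^2)}.
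$$

*The output.* At the end $x\in\mathcal K$. Thus $r=(I-zU)x-\mathbf e$ equals $(I-zK)x-\mathbf e$, and $0=\Pi x=y_{\rm end}+\Pi Gr$. Lemma 4(b) gives

$$
\|r\|^2\ge(1-z^2)\|y_{\rm end}\|^2\ge\tfrac14\theta^S\ge\tfrac14z^{3S}.\qquad∎
$$

**2) Proof of Lemma 2.** Nodes other than $i_1,i_2$ have known functions and need no queries. Node $i_l$ has Hessian $\mu I+\frac{n\lambda}2F$, where $F$ is an orthogonal projection of $\mathbb R^p$ with known rank $2m$. One query gives one product with $F$.

The simulating node keeps an $F$-invariant subspace $\mathcal S$ on which it knows $F$. This subspace contains $b$ and all vectors sent or received so far. Since $F^2=F$, adding $b$ or a received vector costs one query.

To send or output a vector, the node chooses an orthogonal projection $\tilde F$ of rank $2m$ that agrees with $F$ on $\mathcal S$. It draws the vector $\tilde x$ that the original rule would produce with $\tilde F$ in place of $F$. This needs no query.

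There are orthogonal maps $O$ that fix $\mathcal S$ pointwise and satisfy $O\tilde FO^T=F$. For each of them, $O\tilde x$ has the correct conditional law, because the rule commutes with $O$. The same is true if $O$ is uniform among these maps. In that case, with $x^\perp=\tilde x-\Pi_{\mathcal S}\tilde x$, the vector $O\tilde x$ has the law of

$$
\Pi_{\mathcal S}\tilde x+\|\tilde Fx^\perp\|\frac{F\xi}{\|F\xi\|}+\|(I-\tilde F)x^\perp\|\frac{(I-F)\xi}{\|(I-F)\xi\|},
$$

where $\xi$ is a standard Gaussian vector of $\mathcal S^\perp$ and $0/0=0$.

The node generates this vector with one query and adds $F\xi$ and $(I-F)\xi$ to $\mathcal S$. By induction, all messages and outputs have the correct joint law. The node uses at most $gR$ queries for messages, one for $b$ and one for its output. ∎

**3) Proof of Lemma 3.** Put $M=A^{t'/2}$, $B=MZ_0$ and $\Lambda=(2\lambda_k)^{t'/2}$. In an eigenbasis of $A$, split $M$ into its first $k$ directions and the rest, padding with zero eigenvalues if necessary. Call the blocks $M_1,M_2$, and the corresponding row blocks of $Z_0$ $\Omega_1,\Omega_2$.

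Since $t'\ge t$, condition (2) gives $\|M_2\|_F\le\sqrt k\Lambda$. Also $\|M_2\|\le\Lambda$. By Lemma 6, with probability at least $1-2u^{-k}$,

$$
\|\Omega_1^\dagger\|\le4u/\sqrt k,\qquad \|M_2\Omega_2\|\le4u\sqrt k\Lambda.
$$

On this event, every $x$ satisfies

$$
\|Mx\|\le\|\Omega_1^\dagger\|\big(\|B^Tx\|+\|M_2\Omega_2\|\|x\|\big)+\Lambda\|x\|\le2u\|B^Tx\|+17u^2\Lambda\|x\|.
$$

Consequently,

$$
A^{t'}\preceq578u^4\Lambda^2I+8u^2BB^T\preceq(\tau/2)^{t'}(I+BB^T/\nu).
$$

The scalar inequality $s\le\tau/2+(\tau/2)^{1-t'}s^{t'}$, valid for $s\ge0$, now gives $A\preceq\tau(I+BB^T/\nu)$.

Finally, $Z_t=A^{1/2}B$ and $Z_{t-1}^TZ_t=B^TB$. The Woodbury identity gives

$$
H-P=A^{1/2}(I+BB^T/\nu)^{-1}A^{1/2},
$$

so $0\preceq H-P\preceq\tau I$. Since $P\succeq\mu I$, the lemma follows. ∎

## References

[1] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Trans. Autom. Control*, 2019.

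[2] Y. Huang and J. Xu, "On the computation-communication trade-off with a flexible gradient tracking approach," arXiv:2306.07159, 2023.

[3] Y. Huang, J. Xu, L. Chai, J. Chen, and K. H. Johansson, "Pareto-optimal trade-offs between communication and computation with flexible gradient tracking," arXiv:2509.18129, 2025.

[4] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[7] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," *COLT*, 2021.

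[8] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," arXiv:2312.03218, 2023.

[9] Z. Frangella, J. A. Tropp, and M. Udell, "Randomized Nyström preconditioning," *SIAM J. Matrix Anal. Appl.*, 2023.

[10] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[11] M. Simchowitz, "On the randomized complexity of minimizing a convex quadratic function," arXiv:1807.09386, 2018.

[12] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[13] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[14] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," arXiv:2610.38354, 2026.

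[15] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, 2011.
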